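# Wide Convolutional Networks Reveal Their Entire Training Set Despite a Secret Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained by gradient descent computes the sum of two functions: a kernel predictor built from the training set, and the random function with which training began. We ask whether the second hides the data stored in the first, and find that the answer depends on the size of the filters. For ReLU convolutional networks with bounded filters, logarithmic depth and polynomially many channels, we give a polynomial-time algorithm that recovers every training image exactly. It uses only approximate evaluations of the trained network and sees neither the initial nor the final weights. The training set may be any collection of distinct digital images. The guarantee covers squared and cross-entropy loss, with full or mini-batches, as soon as each example has been used once. Conversely, if the first-layer filters cover $q$ pixels and $q$ exceeds a polylogarithmic threshold, every algorithm needs $e^{\Omega(q)}$ noisy queries. In particular, the task is exponentially hard for wide fully-connected networks.

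## 1 Introduction

Theories of training usually run forward, from a dataset to a predictor. To know what a network retains, one must also run them backward. The large-width limit is a natural place to try, because the forward map is explicit there. Building on Jacot et al. [2], Lee et al. [1] showed that a wide network trained for $T$ steps on inputs $x_1,\dots,x_N$ computes

$$f_T(x)\approx f_0(x)+\sum_{i=1}^N\alpha_i\,\Theta(x,x_i).\tag{1}$$

Here $\Theta$ is the neural tangent kernel (NTK). The initial function $f_0$ is a draw from a Gaussian process with a different kernel, the NNGP kernel $\mathcal K$. Lee et al. pointed out that this mismatch separates gradient descent from Bayesian inference.

For an observer who can only evaluate $f_T$, the term $f_0$ is a mask. It is unknown, it can be much larger than the learned term, and it does not vanish with width. We prove that in a fully-connected network this mask withstands exponentially many queries.

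In a convolutional network it fails, and the mismatch between the two kernels is the reason. For ReLU, the function $\Theta(\cdot,x_i)$ has a cusp wherever the input agrees with $x_i$ on the receptive field of a hidden unit. Second differences at scale $\rho$ are of order $\rho$ at a cusp, while those of $f_0$ are of order $\rho^{3/2}$. Small receptive fields can be searched exhaustively, and larger ones can be assembled from smaller ones.

Our contributions are the following.

- **A nine-query test:** Nine evaluations of the trained network decide whether a given pattern occurs in a given receptive field of some training image (Theorem 2.1).
- **Exact reconstruction in polynomial time:** With bounded filters, logarithmic depth and polynomial width, these tests recover the entire training set (Theorem 2.2). Neither convergence nor overfitting is required.
- **Arbitrary datasets:** Images may share patches or differ in a single pixel. The random initialization itself prevents their cusps from cancelling.
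- **Necessity of small filters:** The exponential dependence on the first filter size is unavoidable, even with unlimited computation (Theorem 2.3).

### 1.1 Related work

Haim et al. [3] reconstruct training images from weights empirically. Loo et al. [4] prove that, at infinite width, an exact zero of a nonconvex reconstruction loss identifies the training set. Their attack needs the initial weights. Iurada et al. [5] and Tansley et al. [6] give finite-width recovery guarantees, starting respectively from the span of the training features and from the displacement of the weights. Balle et al. [7] report that their attack degrades when the initialization is withheld.

Barzilai et al. [8] are closest to our access model. They show that queries determine the training data of a kernel predictor, which corresponds to (1) without $f_0$. Theorem 2.3 shows that the presence of $f_0$ changes the problem: no query-efficient attack then works for all architectures.

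Smorodinsky et al. [9] prove partial reconstruction for univariate two-layer ReLU networks, and membership inference in high dimension. Shen et al. [10] prove identifiability for two-layer polynomial networks. Both use the stationarity conditions of margin maximization, whose limits are studied by Refael et al. [11]. We know of no published polynomial-time guarantee for recovering the training set of a deep network from its outputs when its initial function is unknown and of order one.

Convolutional kernel limits are derived in [12, 13]. That the ReLU NTK is rougher than the NNGP kernel is known [14]. Cagnetta et al. [15] use the singularities at each scale of a deep convolutional kernel to compute its spectrum. We use such singularities to locate the data. Our finite-width analysis adapts the forward induction of [2] and the counting of activation flips in [16]. The eigenvalue bound uses the Hadamard-power argument of [17], and growing and pruning a list of partial solutions goes back to Goldreich and Levin [18].

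## 2 Theoretical results

### 2.1 Notation and setup for data, architecture and training

**Data.** An image has $d$ scalar pixels indexed by $V_0$, with colour counted as a third coordinate. Pixel values lie in $\mathcal A=\{1,\dots,A\}/(A+1)$, where $A\ge2$. The training inputs $\mathcal X=(x_1,\dots,x_N)$ are distinct elements of $\mathcal A^{V_0}$, with labels $\mathcal Y=(y_1,\dots,y_N)$. Queries range over $[0,1]^{V_0}$.

**Architecture.** Hidden layer $l=1,\dots,L$ has $n_l=n$ channels, a finite set $V_l$ of spatial *sites*, and a filter with $q_l$ slots. At a site $s\in V_l$, slot $k$ either reads a *child* $s_k\in V_{l-1}$ or is empty. Empty slots model zero padding and contribute zero to all formulas. The children of a site are distinct, every element of $V_{l-1}$ has a parent, and $V_L=\{o\}$.

The readout is layer $L+1$. It has one site, called $\mathrm{out}$, whose only slot reads $o$. Put $n_0=n_{L+1}=1$ and $a_u=x(u)$ for $u\in V_0$. For $s\in V_l$,

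$$h_s=\sqrt{\frac{2}{q_ln_{l-1}}}\sum_kW^l_ka_{s_k}+\sigma_bb^l,\qquad a_s=\phi(h_s),\qquad f=h_{\rm out},\tag{2}$$

where $\phi$ is ReLU and $\sigma_b\in(0,1]$ is fixed. All entries of $\theta=(W^l_k,b^l)$ are initially independent standard Gaussians, and all are trained. This is the NTK parameterization of [1] with weight variance 2.

The *receptive field* $R(s)$ is the set of pixels below $s$. We assume that every hidden site $s$ has two distinct *corners* $u,u'\in R(s)$ such that any receptive field containing both contains $R(s)$. This holds when all receptive fields are boxes with at least two pixels. It therefore covers ordinary convolutions with stride at most the filter size. Fully-connected networks are the case $q_1=d$ and $q_2=\dots=q_L=1$.

**Training.** The kernels $\mathcal K$ and $\Theta$ are recalled in Supplementary Material (SM) §A. Without arguments, these symbols also denote the matrices on $\mathcal X$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Theta$, and let $\eta_{\rm critical}=2/(\lambda_{\min}+\lambda_{\max})$ as in [1]. The updates are

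$$\theta_{t+1}=\theta_t-\eta\sum_{i\in B_t}\ell'(f_t(x_i),y_i)\nabla_\theta f_t(x_i),\qquad 0\le t<T,$$

with gradients computed by backpropagation and $\phi'(0)=0$. The nonempty batches $B_t$ are fixed independently of the initialization, and together they cover the training set. We allow either of two losses.

- *Squared loss:* $\ell(z,y)=\frac12(z-y)^2$, with $\eta\le\eta_{\rm critical}$.
- *Cross-entropy:* $\ell(z,y)=\log(1+e^{-yz})$ and $y_i=\pm1$, with $\eta\le1/(N\max_i\Theta(x_i,x_i))$. Here training must begin with an epoch in which each example is used exactly once.

In both cases $0\le\ell''\le1$ and $\eta\le\eta_{\rm critical}$.

**Problem size.** Let $M$ be any number with

$$M\ge\max\Big\{N,\ A,\ T,\ 1/\eta,\ \|\mathcal Y\|_\infty,\ \prod_{l=1}^L2q_l\Big\}.\tag{3}$$

For full-batch training with squared loss, $T$ may be omitted from this list. The attacker knows only the layout of the sites, $A$, $\sigma_b$ and $M$.

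### 2.2 Nine queries decide whether a pattern occurs in the training set

Fix a hidden site $s$ with corners $u,u'$, and a pattern $p\in\mathcal A^{R(s)}$. We say that $p$ *occurs* if $x_i|_{R(s)}=p$ for some $i$. Let $x^p$ equal $p$ on $R(s)$ and $1/(A+1)$ elsewhere. With $e_u$ the coordinate vectors, define

$$\mathcal S_{s,p}\,g=\frac1\rho\sum_{j,k\in\{-1,0,1\}}\chi_j\chi_k\;g\big(x^p+\rho(je_u+ke_{u'})\big),\qquad\chi_{\pm1}=1,\quad\chi_0=-2.\tag{4}$$

This is the product of the second differences in the two corner pixels.

**Theorem 2.1.** *There are constants $c_1,c_2,c_3$, depending only on $\sigma_b$, with the following property. Let $\tau=M^{-c_1}$, $\rho=M^{-c_2}$ and $n\ge M^{c_3}$. For each $s$ and $p$, with probability at least $1-1/M$ over the initialization,*

$$|\mathcal S_{s,p}f_T|\ge2\tau\ \text{ if }p\text{ occurs},\qquad|\mathcal S_{s,p}f_T|\le\tau/2\ \text{ otherwise}.$$

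*For cross-entropy, if $s=o$ and $p=x_i$, then on the same event $\mathcal S_{s,p}f_T$ has the sign of $y_i$.*

The proof has three steps. SM §A shows that $\mathcal S_{s,p}\Theta(\cdot,x_i)$ is close to a number $\beta_i$ that is positive if $x_i|_{R(s)}=p$ and zero otherwise. The mixed difference removes the cusps of all sites that miss a corner. SM §B proves (1) at polynomial width, which gives $\mathcal S_{s,p}f_T\approx\beta\cdot\alpha$. When several images share $p$, this sum could cancel. SM §C shows that $\beta\cdot\alpha$ is strongly monotone as $f_0(\mathcal X)$ moves in the direction $\beta$, so cancellation is unlikely. SM §D combines the steps.

### 2.3 Small filters expose the entire training set

**Algorithm.** Give each pixel the list $\mathcal A$. Then, for $l=1,\dots,L$ and each $s\in V_l$:

1. Form all patterns on $R(s)$ that arise by choosing one entry from each child's list, consistently on overlaps.
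2. Put a candidate $p$ on the list of $s$ if $|\mathcal S_{s,p}f_T|>\tau$.

Output the list of $o$.

**Theorem 2.2.** *Let $\delta\in(0,1)$ and*

$$Q=|V_1|A^{q_1}+\sum_{l=2}^L|V_l|N^{q_l}.$$

*Suppose that $M\ge Q/\delta$ satisfies (3) and that $n\ge M^{c_3}$. With probability at least $1-\delta$, the algorithm makes at most $9Q$ queries and outputs exactly $\{x_1,\dots,x_N\}$. This remains true if every answer is altered adversarially by at most $\rho\tau/64$. For cross-entropy, the signs of the accepted tests at $o$ are the labels.*

*Proof.* Consider the ideal run in which every test is answered correctly. By induction, the list of each hidden site $s$ is $\{x_i|_{R(s)}:i\le N\}$. This run performs at most $Q$ tests, and they do not depend on the initialization. Theorem 2.1 holds for all of them with probability at least $1-Q/M$. The absolute weights in (4) sum to $16/\rho$, so the alterations change each statistic by at most $\tau/4$. The actual run therefore equals the ideal one. Finally, $R(o)=V_0$. ∎

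Suppose that the $q_l$ are bounded and $L=O(\log d)$. An example is a stack of $3\times3$ convolutions that halves the resolution every few layers until one site remains. Then the width, query count, running time and inverse precision are all polynomial in $d,N,A,T,1/\eta,\|\mathcal Y\|_\infty$ and $1/\delta$. For full-batch squared loss, the same width works for every stopping time $T\ge1$.

### 2.4 Large filters hide the training set

**Theorem 2.3.** *Suppose that no slot is empty, and write $q=q_1$. Let $A=2$ and $N=1$, with $x_1$ uniformly random and $y_1$ an independent standard Gaussian. Train with squared loss, any $\eta\le\eta_{\rm critical}$ and any $T$. Fix any finite set of allowed queries in $[0,1]^{V_0}$. Add independent $\mathcal N(0,\sigma^2)$ noise to each answer, where $\sigma\ge e^{-Bq}$ and $B\ge1$.*

*For all sufficiently large $n$, consider any adaptive algorithm making $Q$ queries, where $(Q+1)|V_1|\le e^{q/16}$. The probability that its output agrees with $x_1$ on more than three quarters of even one first-layer receptive field is at most $CL^9\sqrt{B/q}$. Here $C$ depends only on $\sigma_b$.*

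For a fully-connected network of fixed depth, reconstruction thus needs $e^{\Omega(d)}$ queries, although nine queries test a given candidate. Theorem 2.2 uses $9\cdot2^q$ queries per first-layer site on binary images, so the exponential form of its dependence on $q$ is necessary. The proof is in SM §E.

### 2.5 Extension to dense layers and comparison with Bayesian training

The factor $N^{q_l}$ is a worst case. Suppose that the children of a site can be ordered so that each one after the first overlaps an earlier one, in a region where the training images are pairwise different. Then there are only $N$ consistent candidates, and they can be listed greedily. The proof of Theorem 2.2 applies with $N$ in place of $N^{q_l}$ at that site. This allows a large dense layer on top of overlapping convolutions.

Bayesian training of the same network behaves very differently. Let $\Pi_0$ be the Gaussian prior, $\mathcal L$ the total cross-entropy loss, and $\Pi\propto e^{-\mathcal L}\Pi_0$ the posterior. At every width $\mathbb Ef_0(x)^2\le L+3$, so the standard Jensen bound gives

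$$\mathrm{KL}(\Pi\|\Pi_0)\le-\log\mathbb E_{\Pi_0}e^{-\mathcal L}\le\mathbb E_{\Pi_0}\mathcal L\le N\big(\log2+\sqrt{L+3}\big).$$

A uniformly random set of $N\le A^{d/2}$ images has entropy at least $\frac12Nd\log A$. By Fano's inequality, it can be recovered from a posterior sample with probability only $O(\sqrt L/d)$, even given all the weights. One full-batch step of gradient descent exposes all of it to queries.

## 3 Discussion

Fully-connected and convolutional networks obey the same formula (1), yet its random term protects the data only in the first case. The hierarchy of receptive fields gives an attacker a sequence of small search problems, each with its own test. The difference between $\Theta$ and $\mathcal K$ makes those tests reliable.

These are complexity results, and we report no experiments. The exponents are large, and $A^{q_1}$ is prohibitive for 8-bit colour filters. The queries lie slightly off the pixel grid, so a service that rounds its inputs blocks this attack unless the weights are released. We do not treat pooling, normalization layers, residual connections or feature learning. It also remains open whether the dependence on $q_l$ for $l\ge2$ can be made polynomial for every dataset.

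# Supplementary Material

Positive constants $C,c$ depend only on $\sigma_b$ and may change between lines. We write $a\lesssim b$, $b\gtrsim a$ or $a=O^*(b)$ for $|a|\le M^Cb$.

By (3), $L\le\log_2M$, the number of sites is $O^*(1)$, and $\prod_lCq_l\lesssim1$. Hence a recursion $\varepsilon_l\le Cq_l\varepsilon_{l-1}+M^C\epsilon$ with $\varepsilon_1\lesssim\epsilon$ gives $\varepsilon_l\lesssim\epsilon$ for all $l$. The upper bounds proved by induction over layers in §A and §B have this form.

## A Computing the singularities of the NTK

An isonormal process $G$ on a Hilbert space is a centered Gaussian family with $\mathbb E\,G(h)G(h')=\langle h,h'\rangle$. Put $\Phi(h)=\sqrt2\,\phi(G(h))\in L^2$. If $h,h'$ have angle $\vartheta$ and $w=\cos\vartheta$, the formulas of Cho and Saul [19] read

$$\langle\Phi(h),\Phi(h')\rangle=\|h\|\|h'\|\kappa(w),\qquad\kappa(w)=\frac{\sin\vartheta+(\pi-\vartheta)w}{\pi},$$

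$$2\,\mathbb E\,\phi'(G(h))\phi'(G(h'))=\kappa'(w)=1-\frac\vartheta\pi=\frac12+\frac{\arcsin w}\pi.$$

In particular $\|\Phi(h)\|=\|h\|$. Define feature maps for $s\in V_l$ by

$$H_s(x)=\Big(\sigma_b,\ \sqrt{2/q_1}\,(x(s_k))_k\Big)\quad(l=1),\qquad H_s(x)=\Big(\sigma_b,\ q_l^{-1/2}\big(\Phi(H_{s_k}(x))\big)_k\Big)\quad(l\ge2).$$

Let $U_s=H_s/\|H_s\|$ and $\mathcal K_s(x,x')=\langle H_s(x),H_s(x')\rangle$. Let $\vartheta_s(x,x')$ be the angle between $H_s(x)$ and $H_s(x')$, and put $\gamma_s=1-\vartheta_s/\pi$. The tangent kernels are $\Theta_s=\mathcal K_s$ in the first layer and

$$\Theta_s=\mathcal K_s+\frac1{q_l}\sum_k\gamma_{s_k}\Theta_{s_k}\tag{S1}$$

above it. We set $\mathcal K=\mathcal K_{\rm out}$ and $\Theta=\Theta_{\rm out}$. For inputs in $[0,1]^{V_0}$, induction gives

$$\sigma_b^2\le\mathcal K_s\le L+3,\qquad\tfrac12\le\gamma_s\le1,\qquad\sigma_b^2\le\Theta_s\le(L+3)^2.$$

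Write $|v|=\|v\|_\infty$. Call a scalar or Hilbert-valued function $g$ *regular at $x$* if, whenever $x+v\in[0,1]^{V_0}$,

$$g(x+v)=g(x)+\mathrm dg(x)v+O^*(|v|^{3/2})$$

for a linear map $\mathrm dg(x)$ of norm $O^*(1)$.

**Lemma 1.** *The maps $H_s$ and $U_s$ are regular at every point, and*

$$\|U_s(x)-U_s(x')\|\gtrsim\max_{u\in R(s)}|x(u)-x'(u)|.$$

*Proof.* Since $\langle\Phi(h),G(e)\rangle=\langle h,e\rangle/\sqrt2$ and $\phi$ is 1-Lipschitz,

$$\|e\|/\sqrt2\le\|\Phi(h+e)-\Phi(h)\|\le\sqrt2\|e\|.\tag{S2}$$

For $h\ne0$, the map $\mathrm d\Phi(h)e=\sqrt2\,\phi'(G(h))G(e)$ is an isometry, by the symmetry $G\mapsto-G$. With $a=G(h)$ and $b=G(e)$, the Taylor remainder of $\phi$ is at most $|b|\mathbf 1\{|a|\le|b|\}$.

Suppose $\|e\|\le\|h\|/2$. Write $b=\lambda a+b'$, where $|\lambda|\le\frac12$ and $b'$ is independent of $a$. Then $|a|\le|b|$ implies $|a|,|b|\le2|b'|$. The density of $a$ is at most $1/\|h\|$, so the remainder has second moment at most $C\|e\|^3/\|h\|$. The same bound is immediate if $\|e\|>\|h\|/2$. Thus

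$$\|\Phi(h+e)-\Phi(h)-\mathrm d\Phi(h)e\|\le C\|e\|^{3/2}\|h\|^{-1/2}.$$

By (S2), $H_s$ is $2^{l/2}$-Lipschitz. Each layer therefore adds at most $C(2^{l/2}|v|)^{3/2}$ to the remainder, and $H_s$ is regular. Normalization has bounded first and second derivatives on the vectors with first coordinate $\sigma_b$, so $U_s$ is regular too.

Applying (S2) along a path from $u$ to $s$ gives

$$\|H_s(x)-H_s(x')\|\ge M^{-1/2}|x(u)-x'(u)|.$$

The first coordinate of $U_s$ is $\sigma_b/\|H_s\|$. Hence the norms of $H_s(x)$ and $H_s(x')$ differ by at most $(L+3)\sigma_b^{-1}\|U_s(x)-U_s(x')\|$, and

$$\|H_s(x)-H_s(x')\|\le CL\,\|U_s(x)-U_s(x')\|.\tag{S3}$$

This proves the lower bound. ∎

For $x\in\mathcal A^{V_0}$, define the seminorm $|v|_r=\|\mathrm dU_r(x)v\|$. By Lemma 1, $|e_u|_r\gtrsim1$ for $u\in R(r)$. For $u\notin R(r)$ it is zero.

**Lemma 2 (Cusps).** *Let $x,x'\in\mathcal A^{V_0}$, and let $\mathcal M$ be the set of hidden sites $r$ such that $x=x'$ on $R(r)$. There are a linear functional $\Lambda$ and coefficients $\mu_r\gtrsim1$ such that*

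$$\Theta(x+v,x')=\Theta(x,x')+\Lambda v-\sum_{r\in\mathcal M}\mu_r|v|_r+O^*(|v|^{3/2}).$$

*Proof.* Let $\Delta$ denote the change from $(x,x')$ to $(x+v,x')$. Other quantities are evaluated at $(x,x')$. By (S1),

$$\Delta\Theta_s=\Delta\mathcal K_s+\frac1{q_l}\sum_k\Big[(\gamma_{s_k}+\Delta\gamma_{s_k})\Delta\Theta_{s_k}+\Theta_{s_k}\Delta\gamma_{s_k}\Big].$$

Lemma 1 and the triangle inequality for angles give $|\Delta\mathcal K_r|,|\Delta\gamma_r|\lesssim|v|$. Since $0\le\gamma_r+\Delta\gamma_r\le1$, it follows that $|\Delta\Theta_r|\lesssim|v|$.

Give the edge from $s\in V_l$ to its child $r$ the weight $\gamma_r/q_l$. Let $\omega_r$ be the sum, over paths from $\mathrm{out}$ to $r$, of the products of edge weights. Then $1/M\le\omega_r\le1$. Unrolling the recursion gives

$$\Delta\Theta=\sum_r\omega_r\Delta\mathcal K_r-\sum_{r\ne\rm out}\mu_r\Delta\vartheta_r+O^*(|v|^2),\qquad\mu_r=\frac{\omega_r\Theta_r}{\pi\gamma_r}.$$

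Each $\mathcal K_r(\cdot,x')$ is regular. For the angles we use

$$\vartheta_r(x+v,x')=2\arcsin\tfrac12\|U_r(x+v)-U_r(x')\|,$$

where the argument of $\arcsin$ is at most $1/\sqrt2$. If $r\in\mathcal M$, this gives $\Delta\vartheta_r=|v|_r+O^*(|v|^{3/2})$.

If $r\notin\mathcal M$, Lemma 1 gives $\|U_r(x)-U_r(x')\|\gtrsim1$. The inequality

$$0\le\|a+b\|-\|a\|-\langle a,b\rangle/\|a\|\le\|b\|^2/(2\|a\|)$$

then shows that $\vartheta_r(\cdot,x')$ is regular at $x$. ∎

**Corollary 1.** *Let $\rho\le1/(A+1)$. Then $\|\mathcal S_{s,p}H_{\rm out}\|\lesssim\sqrt\rho$ and*

$$\mathcal S_{s,p}\Theta(\cdot,x_i)=\beta_i+O^*(\sqrt\rho).$$

*The number $\beta_i$ does not depend on $\rho$. It satisfies $\beta_i\gtrsim1$ if $x_i|_{R(s)}=p$, and it is zero otherwise.*

*Proof.* The stencil annihilates affine functions, which gives the first claim. Now apply Lemma 2 with $x=x^p$ and $x'=x_i$. The stencil maps $-|v|_r$ to

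$$4|e_u|_r+4|e_{u'}|_r-2|e_u+e_{u'}|_r-2|e_u-e_{u'}|_r.$$

This vanishes unless $R(r)$ contains both corners. If it contains both, put $a=|e_u|_r$ and $b=|e_{u'}|_r$. By the parallelogram law, the expression is at least

$$4\big(a+b-\sqrt{a^2+b^2}\big)\ge2\min(a,b)\gtrsim1.$$

A site $r\in\mathcal M$ containing both corners has $R(r)\supseteq R(s)$, which forces $x_i|_{R(s)}=p$. Conversely, if $x_i|_{R(s)}=p$, then $s$ is such a site. ∎

**Lemma 3.** *On the training set, $\lambda_{\min}(\Theta)\ge\lambda_{\min}(\mathcal K)\gtrsim1$.*

*Proof.* Each $\gamma_r$ is a positive semidefinite kernel. Hence (S1) and the Schur product theorem give $\Theta\succeq\mathcal K$.

Put $w_{ij}=\langle U_o(x_i),U_o(x_j)\rangle$. By Lemma 1, $0\le w_{ij}\le1-M^{-C}$ for $i\ne j$. Choose an even $k\ge2$ with $k\lesssim1$ and $w_{ij}^k\le1/(2N)$ for all $i\neq j$. Then the matrix $(w_{ij}^k)$ is at least $I/2$. The series of $\arcsin$ shows that $\kappa$ has nonnegative Taylor coefficients, and that its $k$-th coefficient is at least $1/(\pi k^3)$. Since

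$$\mathcal K_{ij}=\sigma_b^2+\|H_o(x_i)\|\|H_o(x_j)\|\kappa(w_{ij}),$$

we obtain $\mathcal K\succeq\sigma_b^2I/(2\pi k^3)$. ∎

## B Convergence to the linear model at polynomial width

Let $J_s=\partial h_s/\partial\theta$, $D_s=\operatorname{diag}\phi'(h_s)$ and $W^l=[W^l_1,\dots,W^l_{q_l}]$. Put

$$\hat{\mathcal K}_s(x,x')=\sigma_b^2+\frac2{q_ln_{l-1}}\sum_ka_{s_k}(x)\cdot a_{s_k}(x'),\qquad\hat{\mathcal K}=\hat{\mathcal K}_{\rm out}.$$

At initialization, given the earlier layers, the coordinates of $h_s$ are independent Gaussian processes with covariance $\hat{\mathcal K}_s$. In particular, $f_0$ is Gaussian with covariance $\hat{\mathcal K}$ given the hidden layers.

Let $E_s$ be the derivative of $h_s$ in the parameters of its own layer. Then $E_s(x)E_s(x')^\top=\hat{\mathcal K}_s(x,x')I$. We have $J_s=E_s$ in the first layer, and above it

$$J_s=E_s+\sqrt{\frac2{q_ln}}\sum_kW^l_kD_{s_k}J_{s_k}.\tag{S4}$$

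We use the following bound [20, Corollary 5.35]. An $m\times m'$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-2e^{-t^2/2}$.

**Lemma 4 (Initialization).** *For $x,x'\in[0,1]^{V_0}$,*

$$\mathbb E|\hat{\mathcal K}(x,x')-\mathcal K(x,x')|\lesssim n^{-1/2},\qquad\mathbb E|\nabla_\theta f_0(x)\cdot\nabla_\theta f_0(x')-\Theta(x,x')|\lesssim n^{-1/4}.$$

*Proof.* At a hidden site $r$, the quantity $\frac2n\|a_r(x)\|^2$ equals $\hat{\mathcal K}_r(x,x)$ times an independent variable of mean 1 and variance $5/n$. By induction, $\hat{\mathcal K}_s(x,x)-\mathcal K_s(x,x)$ has $L^2$ norm $O^*(n^{-1/2})$.

Let $m_r=\sqrt{\mathcal K_r(x,x)\mathcal K_r(x',x')}$, and define $\hat m_r$ likewise. Both are at least $\sigma_b^2$, so $\mathbb E|\hat m_r-m_r|\lesssim n^{-1/2}$. Given the earlier layers, $\frac2na_r(x)\cdot a_r(x')$ has mean $\hat m_r\kappa(\hat{\mathcal K}_r/\hat m_r)$ and variance at most $12\hat m_r^2/n$. Both partial derivatives of $(m,z)\mapsto m\kappa(z/m)$ lie in $[0,1]$ on the convex set $|z|\le m$. A second induction gives $\mathbb E|\hat{\mathcal K}_s-\mathcal K_s|\lesssim n^{-1/2}$.

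Next put $\hat\gamma_r=\frac2n\operatorname{tr}D_r(x)D_r(x')$. Its conditional mean is $\kappa'(\hat{\mathcal K}_r/\hat m_r)$, and its conditional variance is at most $1/n$. Since $\kappa'$ is $\frac12$-Hölder, $\mathbb E|\hat\gamma_r-\gamma_r|\lesssim n^{-1/4}$.

Independence of the layers, (S4) and $\mathbb E\|W^l\|^2\le Cq_ln$ give $\mathbb E\|J_s\|^2\lesssim1$. Let $\hat\Theta_s=J_s(x)J_s(x')^\top$. Let $\mathbf J$ stack the matrices $D_{s_k}J_{s_k}$ vertically, and let $\mathbf w$ be the $j$-th row of $W^l$, written as a column. The two terms of (S4) involve disjoint parameters, so

$$(\hat\Theta_s)_{jj}=\hat{\mathcal K}_s+\frac2{q_ln}\mathbf w^\top\mathbf J(x)\mathbf J(x')^\top\mathbf w.$$

The vector $\mathbf w$ is independent of $\mathbf J$. The last term therefore has conditional standard deviation at most $Cn^{-1/2}\|\mathbf J(x)\|\|\mathbf J(x')\|$, and conditional mean

$$\frac2{q_ln}\sum_k\sum_iD_{s_k}(x)_{ii}\,D_{s_k}(x')_{ii}\,(\hat\Theta_{s_k})_{ii}.$$

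Let $\varepsilon_l=\max_{s\in V_l,\,j}\mathbb E|(\hat\Theta_s)_{jj}-\Theta_s|$. Comparison with (S1) gives $\varepsilon_1=0$ and $\varepsilon_l\le2\varepsilon_{l-1}+O^*(n^{-1/4})$. ∎

**Lemma 5 (Stability).** *Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le n^{1/8}\}$, and fix $x\in[0,1]^{V_0}$. With probability $1-O^*(n^{-3/4})$, all $\theta\in\mathcal B$ satisfy*

$$\|\nabla_\theta f(x;\theta)\|\lesssim1,\qquad\|\nabla_\theta f(x;\theta)-\nabla_\theta f(x;\theta_0)\|\lesssim n^{-1/9}.$$

*Proof.* A superscript $0$ marks initial values, and $\Delta$ now denotes the change from $\theta_0$ to $\theta$. With probability $1-O^*(e^{-n/2})$, all initial weights satisfy $\|W^l\|\le3\sqrt{q_ln}$ and $\|b^l\|\le3\sqrt n$. On $\mathcal B$ the same bounds hold with 4 in place of 3. Induction in (2) and (S4) then gives, uniformly on $\mathcal B$,

$$\|h_s\|\lesssim\sqrt n,\qquad\|J_s\|\lesssim1,\qquad\|\Delta h_s\|\lesssim n^{1/8},\qquad\|\Delta E_s\|\lesssim n^{-3/8}.$$

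Let $g_s=\partial f/\partial a_s$ at initialization. Then $g_s=\sqrt{2/n}\,W^{L+1}F_s$, where $F_s=\partial a_o/\partial a_s$ depends only on the hidden layers. The bounds on those layers give $\|F_s\|\lesssim1$, by summing over paths. Thus $\|g_s\|\lesssim1$. Given the hidden layers, each coordinate of $g_s$ is a centered Gaussian with variance $O^*(1/n)$. With probability $1-O^*(1/n)$, all hidden sites therefore have $\|g_s\|_\infty\lesssim\sqrt{(\log n)/n}$.

Insert the identity

$$\Delta(WDJ)=(\Delta W)DJ+W^0(\Delta D)J+W^0D^0\Delta J$$

into (S4) and unroll. The result is

$$\Delta J_{\rm out}=\sum_{s\text{ hidden}}g_s(\Delta D_s)J_s+O^*(n^{-3/8}).$$

A nonzero entry of $\Delta D_s$ requires either $|h^0_{s,j}|\le n^{-1/4}$ or $|\Delta h_{s,j}|\ge n^{-1/4}$. The number of indices of the first kind is conditionally binomial with mean at most $n^{3/4}/\sigma_b$. By Chebyshev's inequality, it exceeds $2n^{3/4}/\sigma_b$ with probability at most $n^{-3/4}$. The number of the second kind is at most $n^{1/2}\|\Delta h_s\|^2\lesssim n^{3/4}$. Hence $\|g_s\Delta D_s\|\lesssim n^{-1/8}\sqrt{\log n}\lesssim n^{-1/9}$. ∎

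Let $P_t$ be the coordinate projection onto $B_t$. Define the linear model by

$$\alpha_0=0,\qquad z_t=f_0(\mathcal X)+\Theta\alpha_t,\qquad\alpha_{t+1}=\alpha_t-\eta P_t\ell'(z_t,\mathcal Y).\tag{S5}$$

Write $\langle z,z'\rangle_*=z^\top\Theta^{-1}z'$. By Lemma 3, its norm is equivalent to the Euclidean norm up to factors $M^C$. For any diagonal matrix with $0\preceq\Gamma\preceq I$,

$$\|v-\eta\Theta\Gamma v\|_*^2\le\|v\|_*^2-\eta(2-\eta\lambda_{\max})\|\Gamma v\|^2\le\|v\|_*^2-\eta^2\lambda_{\min}\|\Gamma v\|^2.\tag{S6}$$

Since $0\le\ell''\le1$, each map $z\mapsto z-\eta\Theta P_t\ell'(z,\mathcal Y)$ is nonexpansive in $\|\cdot\|_*$.

**Lemma 6 (Linearization).** *Let $\mathcal Z\subset[0,1]^{V_0}$ contain the training inputs and have at most $M+9$ points. If $n\ge M^C$, there is an event $\mathcal E$ of probability at least $1-1/(2M)$ on which:*

1. *$|\hat{\mathcal K}-\mathcal K|\le n^{-1/8}$ on $\mathcal Z\times\mathcal Z$, at initialization;*
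2. *$\|f_0(\mathcal X)\|_\infty\le C_0\log M$, for a constant $C_0$;*
3. *$\|\alpha_T\|\lesssim1$, and $|f_T(x)-f_0(x)-\Theta(x,\mathcal X)\alpha_T|\lesssim n^{-1/9}$ for $x\in\mathcal Z$.*

*Proof.* Put $\epsilon=n^{-1/9}$. By Lemmas 4 and 5 and Markov's inequality, with probability $1-O^*(n^{-1/8})$ we have item 1, the conclusions of Lemma 5 on $\mathcal Z$, and

$$\nabla_\theta f(x;\theta)\cdot\nabla_\theta f(x';\theta')=\Theta(x,x')+O^*(\epsilon)\qquad(x,x'\in\mathcal Z,\ \ \theta,\theta'\in\mathcal B).$$

Item 1 depends only on the hidden layers. It bounds the conditional variance of $f_0(x_i)$ by $L+4\le5\log_2M$. Gaussian tails then give item 2 outside an event of probability $1/(4M)$, for $C_0$ large enough.

Along a segment in parameter space, every pre-activation is continuous and piecewise polynomial. On each piece it vanishes identically or at finitely many points. The chain rule with $\phi'(0)=0$ therefore holds almost everywhere on the segment. Put $r_t=P_t\ell'(f_t(\mathcal X),\mathcal Y)$. Whenever $\theta_t,\theta_{t+1}\in\mathcal B$, integration along the step gives

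$$f_{t+1}(x)=f_t(x)-\eta\Theta(x,\mathcal X)r_t+O^*(\epsilon\eta\|r_t\|),\qquad x\in\mathcal Z.\tag{S7}$$

Suppose that $t<T$ and $\theta_0,\dots,\theta_t\in\mathcal B$. We claim that $\eta\sum_{j\le t}\|r_j\|\lesssim1$, uniformly in $t$. Note that $\eta\le2/\sigma_b^2$.

- For cross-entropy, $\|r_j\|\le\sqrt N$ and $T\le M$.
- For squared loss with $T\le M$, (S6) and (S7) show that $\|f_j(\mathcal X)-\mathcal Y\|_*$ grows by a factor of at most $1+O^*(\epsilon)\le1+1/M$ per step. Its initial value is $O^*(1)$.
- For full-batch squared loss, $\|I-\eta\Theta\|\le1-\eta\lambda_{\min}$. The factor per step is then at most $1-\eta\lambda_{\min}/2$, and the sum is geometric.

This proves the claim. It gives $\|\theta_{t+1}-\theta_0\|\lesssim1$, so $\theta_{t+1}\in\mathcal B$ for $n\ge M^C$. By induction, (S7) holds throughout training.

Summing (S7) gives

$$f_T(x)=f_0(x)+\Theta(x,\mathcal X)\hat\alpha+O^*(\epsilon),\qquad\hat\alpha=-\eta\sum_{t<T}r_t=O^*(1).$$

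Nonexpansiveness and (S7) also give $\|f_T(\mathcal X)-z_T\|\lesssim\epsilon$. Therefore $\|\Theta(\hat\alpha-\alpha_T)\|\lesssim\epsilon$, and Lemma 3 yields item 3. ∎

## C Random initialization rules out cancellation

**Lemma 7.** *In the setting of Lemma 6, every deterministic unit vector $\beta\in\mathbb R^N$ and every $\xi>0$ satisfy*

$$\mathbb P\big(\mathcal E\cap\{|\beta\cdot\alpha_T|\le\xi\}\big)\lesssim\xi.$$

*Proof.* By (S5), $\alpha_T=\Theta^{-1}(z_T-z_0)$ is a deterministic smooth function of $z_0=f_0(\mathcal X)$. Let $v_t=\partial_\beta z_t$ be the derivative as $z_0$ moves in the direction $\beta$. Then

$$v_0=\beta,\qquad v_{t+1}=v_t-\eta\Theta\Gamma_tv_t,\qquad\Gamma_t=P_t\operatorname{diag}\ell''(z_t,\mathcal Y).$$

By (S6),

$$-\partial_\beta(\beta\cdot\alpha_T)=\langle v_0,v_0-v_T\rangle_*\ge\frac{\|v_0\|_*^2-\|v_T\|_*^2}2\ge\frac{\eta^2\lambda_{\min}}2\sum_{t<T}\|\Gamma_tv_t\|^2.\tag{S8}$$

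Suppose that $z_0$ lies in the cube $\|z_0\|_\infty\le C_0\log M$. Choose $i$ with $|\beta_i|\ge N^{-1/2}$, and let $t_i<M$ be the first step that uses example $i$.

We have $(\Gamma_{t_i})_{ii}\gtrsim1$. This is trivial for squared loss. For cross-entropy, no example has been used twice before step $t_i$. The $i$-th logit has therefore moved by at most $\eta N\max_j\Theta_{jj}\le1$, and $\ell''(z,y)\ge e^{-|z|}/4$.

Since $\eta\lambda_{\max}\le2$, it follows that

$$N^{-1/2}\le|(v_{t_i})_i|+2\sum_{t<t_i}\|\Gamma_tv_t\|\lesssim\Big(\sum_{t\le t_i}\|\Gamma_tv_t\|^2\Big)^{1/2}.$$

So the right side of (S8) is at least $M^{-C}$ throughout the cube. Each line parallel to $\beta$ meets the cube in an interval. Within that interval, the set where $|\beta\cdot\alpha_T|\le\xi$ has length $O^*(\xi)$.

Now condition on hidden layers that satisfy item 1 of Lemma 6, and on the projection of $z_0$ onto $\beta^\perp$. Then $\beta\cdot z_0$ is Gaussian with variance

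$$(\beta^\top\hat{\mathcal K}^{-1}\beta)^{-1}\ge\lambda_{\min}(\mathcal K)-Nn^{-1/8}\gtrsim1.$$

Its density is $O^*(1)$, which proves the lemma. ∎

## D Proof of Theorem 2.1

Write $\mathcal S=\mathcal S_{s,p}$. For now let $\rho\le1/(A+1)$ be arbitrary, and let $n\ge\max(M^C,\rho^{-24})$. Apply Lemma 6 to the training inputs together with the nine query points. On $\mathcal E$, Corollary 1 gives

$$\mathcal Sf_T=\mathcal Sf_0+\beta\cdot\alpha_T+O^*\big(\sqrt\rho+n^{-1/9}/\rho\big).$$

Given hidden layers satisfying item 1, $\mathcal Sf_0$ is a centered Gaussian with variance at most

$$\|\mathcal SH_{\rm out}\|^2+256\,n^{-1/8}\rho^{-2}\lesssim\rho.$$

By Chebyshev's inequality, outside a further event of probability $1/(4M)$,

$$|\mathcal Sf_T-\beta\cdot\alpha_T|\le M^{C_1}\sqrt\rho,$$

where $C_1$ does not depend on $\rho$.

If $p$ does not occur, then $\beta=0$. If it occurs, then $\|\beta\|\gtrsim1$. In that case Lemma 7 provides a constant $c_1$, also independent of $\rho$, such that $|\beta\cdot\alpha_T|\ge3M^{-c_1}$ outside a further event of probability $1/(4M)$.

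Set $\tau=M^{-c_1}$. Choose $c_2$ so that $\rho=M^{-c_2}$ satisfies $M^{C_1}\sqrt\rho\le\tau/2$ and $\rho\le1/(A+1)$. Then choose $c_3\ge\max(C,24c_2)$. This proves both inequalities with total failure probability at most $1/M$.

Finally, let $s=o$ and $p=x_i$. Then $\beta_i>0$ is the only nonzero coordinate of $\beta$. For cross-entropy, every nonzero increment of $(\alpha_t)_i$ in (S5) has the sign of $y_i$. Hence $\mathcal Sf_T$ has that sign. ∎

## E Proof of Theorem 2.3

We replace the cusped function $\Theta(\cdot,x_1)$ by a smoother one that the mask can absorb. The two are almost equal unless a query comes close to $x_1$ on a whole first-layer patch.

**Passing to the limit.** Let $\mathcal Z$ consist of the allowed queries and $x_1$. Given $(x_1,y_1)$, apply Lemmas 4 and 6 with $M$ arbitrarily large. As $n\to\infty$, the values of $f_T$ on $\mathcal Z$ converge in distribution to those of

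$$F=G(H_{\rm out}(\cdot))+a\zeta\,\Theta(\cdot,x_1),\qquad\zeta=y_1-G(H_{\rm out}(x_1)).$$

Here $G$ is isonormal and $a=(1-(1-\eta\Theta_{11})^T)/\Theta_{11}\in[0,\sigma_b^{-2}]$. Because of the noise, the success probability of any algorithm is $(Q/\sigma)$-Lipschitz in these values, in the maximum norm. The convergence of success probabilities is therefore uniform over algorithms, and it suffices to treat $F$.

**Far queries stay far.** Call $x$ *far* if every $s\in V_1$ has at least $q/4$ pixels $u\in R(s)$ with $|x(u)-x_1(u)|\ge1/6$. Otherwise call it *near*. By Hoeffding's inequality, a point independent of $x_1$ is near with probability at most $|V_1|e^{-q/8}$. Count the output as a last query. Success then implies the event $\mathcal H$ that some query is near.

For a far point, $\|H_s(x)-H_s(x_1)\|^2\ge1/72$ at every $s\in V_1$. To propagate this bound, take $h,h'$ of norm at least $\sigma_b$ and with angle $\vartheta$. Put $\nu=\|h-h'\|$ and $\nu'=\|\Phi(h)-\Phi(h')\|$. Since $\nu^2\ge4\pi^{-2}\|h\|\|h'\|\vartheta^2$,

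$$\nu'^2=\nu^2-\tfrac2\pi\|h\|\|h'\|(\sin\vartheta-\vartheta\cos\vartheta)\ge\nu^2(1-C\nu).$$

Using this when $C\nu\le\frac12$, and (S2) otherwise, gives $1/\nu'\le1/\nu+C$. No slot is empty, so $\|H_s(x)-H_s(x_1)\|\ge c/L$ at every hidden site. By (S3), far points satisfy

$$\cos\vartheta_s(x,x_1)\le1-c_0/L^4\tag{S9}$$

for a constant $c_0>0$.

**Smoothing the cusps.** Let $\psi$ be the Hermite expansion of $\phi'$ truncated at degree $m=\lceil2BL^4q/c_0\rceil$. For standard Gaussians $g,g'$ with correlation $w$, the function $\tilde\gamma(w)=2\,\mathbb E\,\phi'(g)\psi(g')$ is the degree-$m$ Taylor polynomial of $\kappa'$. The Taylor coefficients of $\kappa'$ are nonnegative, sum to 1, and are $O(j^{-3/2})$ in degree $j$. Hence

$$0\le\kappa'(w)-\tilde\gamma(w)\le w^m\ \text{ on }[0,1],\qquad2\,\mathbb E\psi^2\le1,\qquad\mathbb E\psi'^2\le C\sqrt m.$$

Define $\tilde\Theta_s(x)$ by the recursion (S1) for $\Theta_s(x,x_1)$, with $\tilde\gamma(\cos\vartheta_r)$ in place of $\gamma_r$. Then $0\le\tilde\Theta_s\le(L+3)^2$. By (S9), every far $x$ satisfies

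$$|\Theta(x,x_1)-\tilde\Theta_{\rm out}(x)|\le CL^3e^{-2Bq}.\tag{S10}$$

We claim that $\tilde\Theta_s=\langle H_s(\cdot),\Xi_s\rangle$ for vectors with $\|\Xi_s\|\le CL^3m^{1/4}$. In the first layer take $\Xi_s=H_s(x_1)$. Given $\Xi_r$, write $U=U_r(x_1)$ and put

$$Z_r=\sqrt2\,\big[G(\Xi_r)\psi(G(U))-\langle\Xi_r,U\rangle\psi'(G(U))\big],$$

where $G$ is the isonormal process that defines $\Phi$ at this layer. Gaussian integration by parts gives

$$\langle\Phi(H_r(x)),Z_r\rangle=\tilde\gamma(\cos\vartheta_r(x,x_1))\,\langle H_r(x),\Xi_r\rangle,$$

$$\|Z_r\|^2=2\|\Xi_r\|^2\,\mathbb E\psi^2+2\langle\Xi_r,U\rangle^2\,\mathbb E\psi'^2.$$

Thus $\Xi_s=H_s(x_1)+\big(0,\ q_l^{-1/2}(Z_{s_k})_k\big)$ represents $\tilde\Theta_s$. Moreover,

$$0\le\langle\Xi_r,U\rangle=\tilde\Theta_r(x_1)/\|H_r(x_1)\|\le CL^2.$$

Each layer therefore adds at most $CL^2m^{1/4}$ to the norm, which proves the claim.

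**Comparing three experiments.** Let $\mathbb P$ be the experiment that answers queries with $F$. Let $\mathbb P_1$ replace $\Theta(\cdot,x_1)$ by $\tilde\Theta_{\rm out}$, and let $\mathbb P_0$ delete that term. All three use the same noise level.

Under $\mathbb P_0$ the queries are independent of $x_1$, so

$$\mathbb P_0(\mathcal H)\le(Q+1)|V_1|e^{-q/8}\le e^{-q/16}.$$

Condition on $x_1$, and write $\Xi=\Xi_{\rm out}$. On the finite-dimensional span of $\Xi$ and $H_{\rm out}(\mathcal Z)$, represent $G$ by a standard Gaussian vector $g$. The noiseless answers are $\langle g,H_{\rm out}(x)\rangle$ under $\mathbb P_0$ and $\langle g+a\zeta\Xi,H_{\rm out}(x)\rangle$ under $\mathbb P_1$.

The linear map $(g,y_1)\mapsto(g+a\zeta\Xi,\zeta)$ is a composition of two shears, so it has determinant one. The relative entropy of its image with respect to a standard Gaussian is therefore half the increase in second moment:

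$$\tfrac12\Big[\mathcal K_{11}-2a\tilde\Theta_{\rm out}(x_1)+a^2(1+\mathcal K_{11})\|\Xi\|^2\Big]\le CL^7\sqrt m\le CL^9\sqrt{Bq}.$$

Averaging over $x_1$ and applying data processing to the indicator of $\mathcal H$ gives

$$\mathbb P_1(\mathcal H)\le\frac{CL^9\sqrt{Bq}+\log2}{q/16}\le CL^9\sqrt{B/q}.$$

Finally, couple $\mathbb P$ and $\mathbb P_1$ using the same $x_1,y_1$ and $G$. By (S10), the noisy answers to a far query can be made equal except with probability $C|\zeta|L^3e^{-2Bq}/\sigma$. We run this coupling until the first near query. Since $\mathbb E|\zeta|\le\sqrt{L+4}$,

$$\mathbb P(\mathcal H)\le\mathbb P_1(\mathcal H)+CQL^4e^{-Bq}\le CL^9\sqrt{B/q}.\qquad∎$$
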